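# An Elementary Convergence Proof for Laplacian Eigenvector Estimation in Multi-robot Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The biconnectivity controller of Zareh, Sabattini, and Secchi relies on a decentralized estimator of Laplacian eigenvectors. Their main theorem concerns a fixed, connected, undirected network with simple Laplacian eigenvalues, one of which is known exactly. It states that all estimates converge to a common multiple of the associated eigenvector. We give a short proof that uses no diagonalization, no invariance principle, and no classification of equilibria. One energy identity shows that the squared error is nonincreasing and integrable, so that it tends to zero. The same argument identifies the limit and allows repeated eigenvalues. These conclusions are known from work on distributed linear equations, and the contribution is the proof.

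## I. Introduction

A team of robots can cooperate only while its communication graph is connected. If the graph remains connected after the loss of any one robot, it is called biconnected. In [2], a sufficient condition for biconnectivity was given in terms of the third-smallest eigenvalue of a perturbed Laplacian matrix. In [1], Zareh, Sabattini, and Secchi proposed a gradient controller to raise this eigenvalue. The robots obtain the eigenvalue by the method of [3], and then run a linear protocol to estimate an eigenvector. The convergence of this protocol is the main theorem of [1]. Its proof goes through four lemmas, involving a Kronecker-product eigenbasis and the min-max theorem, and ends with a Lyapunov argument.

The protocol is an instance of the "consensus + projection" flow of Shi, Anderson, and Helmke. Their results for switching graphs [4, Theorems 3 and 5] contain the convergence theorem and a formula for the limit. For fixed undirected graphs, a short proof appears in the recent monograph of Wang and Shi [5, Section 2.1.2]. It combines a boundedness lemma from [4], LaSalle's invariance principle, a description of the equilibria, and a conserved quantity. The shortest earlier route we know is spectral: show that the system matrix is positive semidefinite, compute its kernel, and diagonalize it. Arguments of this type are used for related flows in [6, Lemma 1] and [7, Section 3.1].

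These fixed-graph proofs have two stages. They determine the equilibria, and they use a general theorem to show that trajectories approach them. In this paper we apply the graph argument directly to the trajectory, which makes the general theorem unnecessary.

The ingredients have clear precedents. The sum-of-squares potential and the conserved quantity are those of [4], [5]. Integrating a Lyapunov derivative to obtain square-integrable signals is standard in adaptive control [8], and deducing stability from square integrability is the idea of Datko's theorem [9]. The principle that agents need only span the space collectively underlies cooperative excitation [10]. None of these results is invoked in the proof.

Section II fixes the notation, and Section III describes the estimator. Section IV proves the theorem and compares the proof with earlier ones. Section V gives two examples, and Section VI concludes.

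## II. Preliminaries

Let $\mathcal G$ be an undirected graph on the nodes $1,\dots,n$, with $n\ge2$. Its weights $a_{ij}=a_{ji}$ are positive on edges and zero otherwise, and $a_{ii}=0$. With $A=[a_{ij}]$ and $\mathbf 1$ the vector of ones, the Laplacian matrix is $\mathcal L=\operatorname{diag}(A\mathbf 1)-A$. The Euclidean norm is written $\|\cdot\|$.

A continuous scalar or vector signal $f$ on $[0,\infty)$ is *square integrable* if $\int_0^\infty\|f(t)\|^2dt<\infty$. Since $\|f+g\|^2\le2\|f\|^2+2\|g\|^2$, linear combinations of square-integrable signals with constant coefficients are square integrable.

## III. Problem Statement

We work in the setting of [1], without requiring the eigenvalues to be simple.

**Assumption 1.** The graph $\mathcal G$ is connected, its weights are constant, and $\tilde\lambda$ is an eigenvalue of $\mathcal L$.

Let $\tilde l_i$ be the $i$-th column of $\tilde{\mathcal L}=\mathcal L-\tilde\lambda I$. It is nonzero because node $i$ has a neighbor. Put $u_i=\tilde l_i/\|\tilde l_i\|$ and $P_i=u_iu_i^T$, and let $K=\ker\tilde{\mathcal L}$ be the eigenspace of $\tilde\lambda$. By symmetry, $\tilde{\mathcal L}v=0$ says precisely that $v$ is orthogonal to every $u_i$. Hence

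$$
K=\{u_1,\dots,u_n\}^\perp,\qquad \mathbb R^n=K+\operatorname{span}(u_1,\dots,u_n). \tag{1}
$$

Given a gain $k>0$, robot $i$ updates its estimate $z_i(t)\in\mathbb R^n$ by

$$
\dot z_i=k\Big(\sum_{j=1}^n a_{ij}(z_j-z_i)-P_iz_i\Big). \tag{2}
$$

This is the system $\dot z=-Mz$ of [1], with $M=k\big(\mathcal L\otimes I+\operatorname{diag}(P_1,\dots,P_n)\big)$, written node by node.

**Problem 1.** Show directly from (2) that, for every initial state, all the estimates converge to one vector of $K$.

## IV. Main Contribution

### A. Eigenvector estimation

Each robot damps its own error in a single direction, and the links damp the differences between robots. Thus a direction damped at one robot is damped at all of them. The following proof makes this precise.

**Theorem 1.** *Let Assumption 1 hold. For any solution of (2), let $z^*$ be the orthogonal projection of $\frac1n\sum_j z_j(0)$ onto $K$. Then*

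$$
\lim_{t\to\infty}z_i(t)=z^*,\qquad i=1,\dots,n.
$$

*In particular, if $\tilde\lambda$ is simple with eigenvector $\tilde v$, then every $z_i(t)$ tends to $\gamma\tilde v$, where*

$$
\gamma=\frac{1}{n\|\tilde v\|^2}\sum_{j=1}^n\tilde v^Tz_j(0). \tag{3}
$$

*Proof.* Since $P_iz^*=0$, the errors $x_i=z_i-z^*$ also satisfy (2). Let $V=\sum_i\|x_i\|^2$. Differentiating, and pairing the terms $(i,j)$ and $(j,i)$, we get

$$
\dot V=-2kQ,\qquad Q=\sum_{i<j}a_{ij}\|x_i-x_j\|^2+\sum_j(u_j^Tx_j)^2. \tag{4}
$$

So $V$ is nonincreasing and $\int_0^\infty Q\,dt\le V(0)/(2k)$. Therefore each $u_j^Tx_j$ is square integrable. So is each $x_i-x_j$, first for edges and then, by summing along a path, for all pairs.

For $v\in K$, the sum $\sum_jv^Tx_j$ is zero at $t=0$ by the choice of $z^*$. It stays zero, because the coupling terms of (2) cancel in pairs and $v^TP_j=0$. Thus, for all $i$ and $j$,

$$
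v^Tx_i=\frac1n\sum_{m=1}^n v^T(x_i-x_m),\qquad
u_j^Tx_i=u_j^T(x_i-x_j)+u_j^Tx_j. \tag{5}
$$

Both right-hand sides are square integrable. By (1), the vectors $v\in K$ and $u_1,\dots,u_n$ span $\mathbb R^n$, so every coordinate of $x_i$ is square integrable. As $V$ is nonincreasing,

$$
tV(t)\le\int_0^\infty V(s)\,ds<\infty,
$$

and hence $V(t)\to0$. ∎

The case in which all eigenvalues are simple is [1, Theorem 1], with $\gamma$ now specified. The identities above also give exponential convergence.

**Corollary 1.** *Under Assumption 1, there is $c>0$, depending only on $\mathcal L$ and $\tilde\lambda$, such that every solution of (2) satisfies $V(t)\le e^{-2kt/c}\,V(0)$ for $t\ge0$.*

*Proof.* Let $r$ be the vector that stacks $\sqrt{a_{ij}}(x_i-x_j)$, for the edges with $i<j$, and the scalars $u_j^Tx_j$. Then $Q=\|r\|^2$. Summation along paths, (5), and (1) express each coordinate of each $x_i$ as a linear combination of the entries of $r$. The coefficients depend only on $\mathcal L$ and $\tilde\lambda$. The Cauchy–Schwarz inequality then gives $V\le cQ$ for some such $c>0$. By (4), $e^{2kt/c}V(t)$ is nonincreasing. ∎

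### B. Comparison with earlier proofs

The table lists the main steps of the fixed-graph proofs.

| Proof | Intermediate results | Passage to the limit |
|---|---|---|
| Zareh et al. [1] | Spectrum of the projections, eigenbasis of $\mathcal L\otimes I$, intersection of kernels, semidefiniteness and kernel of $M$ | Lyapunov argument with a semidefinite function |
| Wang and Shi [5] | Invariant balls from [4], gradient structure, set of equilibria, conserved quantity | LaSalle's invariance principle |
| Spectral argument | Sum-of-squares identity, kernel of $M$ | Spectral theorem for $M$ and modal expansion of the solution |
| This paper | Identities (4) and (5) | $tV(t)\le\int_0^\infty V$ |

Compared with [1] and [5], the present proof has fewer steps and needs no auxiliary lemma. The spectral argument has a similar written length if the spectral theorem is taken for granted, and the saving in that case is the theorem itself. The path argument, which there only identifies $\ker M$, here proves convergence. The one structural fact needed from linear algebra is that a subspace and its orthogonal complement span $\mathbb R^n$.

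*Remark 1.* No diagonalization is implicit in the proof, which also works where a fixed eigenbasis is unavailable. Keep $a_{ij}$ and $P_i$ as above, and consider

$$
\dot z_i=\sum_j k_{ij}(t)\,a_{ij}(z_j-z_i)-k_i(t)P_iz_i,
$$

with continuous, possibly unbounded gains $k_{ij}(t)=k_{ji}(t)\ge k$ and $k_i(t)\ge k$. This system is not autonomous, and its matrices at different times need not commute. Yet (5) is unchanged and (4) becomes $\dot V\le-2kQ$. Theorem 1 and Corollary 1 therefore hold with the same proofs.

## V. Examples

The first example shows the identities (5) and the role of the initial state.

**Example 1.** Take the path $1-2-3$ with unit weights. Its Laplacian eigenvalues are $0,1,3$. For $\tilde\lambda=3$,

$$
\tilde{\mathcal L}=-\begin{bmatrix}2&1&0\\1&1&1\\0&1&2\end{bmatrix},\qquad
\tilde v=\begin{bmatrix}1\\-2\\1\end{bmatrix}.
$$

The vectors $u_1,u_2,\tilde v$ form a basis. The error of robot 1 is therefore determined by $u_1^Tx_1$ together with

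$$
\begin{aligned}
u_2^Tx_1&=u_2^T(x_1-x_2)+u_2^Tx_2,\\
\tilde v^Tx_1&=\tfrac23\tilde v^T(x_1-x_2)+\tfrac13\tilde v^T(x_2-x_3).
\end{aligned}
$$

All three signals are square integrable by (4).

If $z_1(0)=(1,0,0)^T$ and $z_2(0)=z_3(0)=0$, then (3) gives the limit $\tilde v/18$. If instead $z_i(0)$ is the $i$-th coordinate vector, the initial average is $\mathbf 1/3$ and the limit is zero. In general, the limit is a nonzero eigenvector exactly when the initial average is not orthogonal to $K$.

The second example has a repeated eigenvalue, and so lies outside the hypotheses of [1].

**Example 2.** Take the triangle with unit weights, whose Laplacian eigenvalues are $0,3,3$. For $\tilde\lambda=3$ we have $\tilde{\mathcal L}=-\mathbf 1\mathbf 1^T$ and $K=\mathbf 1^\perp$. Starting from $z_1(0)=(1,0,0)^T$ and $z_2(0)=z_3(0)=0$, all three estimates converge to $\frac19(2,-1,-1)^T$.

## VI. Conclusions

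We proved the convergence theorem of [1] by showing that the squared estimation error is nonincreasing and integrable. The proof gives the limit explicitly and does not need simple eigenvalues, and its identities also yield exponential convergence. As in [1], the graph is fixed, connected, and undirected, and the eigenvalue is exact. Errors in the eigenvalue and motion of the robots during estimation are not treated here.
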